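# Precision Matrix Estimation with Arbitrary Convex Penalties: Lower Bounds, and a Matching Rate on Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Ren and Gu (2016) use a nonconvex penalty to estimate an $s$-sparse precision matrix with large entries at the spectral norm rate $s/\sqrt n+\sqrt{\log d/n}$, compared with $s\sqrt{\log d/n}$ for $\ell_1$ methods. We ask how much of this gain survives when the penalty is convex but otherwise arbitrary. Consider the node-wise quadratic loss or the Gaussian likelihood, with $s\le d^{3/4}$ and $n\gtrsim s^2\log d$. Every nonrandom convex penalty has worst-case error at least of order $\sqrt{s\log d/n}$. If $n\gtrsim s^3\log d$ and the estimator reports no false edges, the error is at least of order $s\sqrt{\log d/n}$. For the quadratic loss, we then construct a convex penalty that attains $\sqrt{s\log d/n}$ on well-conditioned models with large entries and locally tree-like graphs, when $s^5\log^3d\lesssim n\le d$. If also $\log^2s\lesssim\log d$, this is the exact order for convex penalties on that class. Thus the faster rate needs nonconvexity when $1\ll s\ll\log d$, whereas on these graphs a convex penalty improves on it when $s\gg\log d$. We do not claim that the penalty is efficiently computable.

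## 1 INTRODUCTION

A Gaussian graphical model describes a vector $X\sim N_d(0,\Sigma^*)$ through the precision matrix $\Theta^*=\Sigma^{*-1}$, whose nonzero off-diagonal entries are the edges of a graph. We observe $n$ independent copies and wish to estimate $\Theta^*$ in spectral norm when the graph is unknown and has degree at most $s$.

The standard estimators minimize a convex loss plus an $\ell_1$ penalty. They include neighborhood selection [10], the graphical Lasso [11] and the column-wise estimator of Liu and Luo [9]. Under suitable conditions their error is $O(s\sqrt{\log d/n})$, which is minimax optimal when weak entries are allowed [3]. Wang, Ren and Gu [14] assume that every nonzero entry exceeds a multiple of $\sqrt{\log d/n}$. For a nonconvex penalty, they obtain exact support recovery and the bound
$$s/\sqrt n+\sqrt{\log d/n}.\tag{1.1}$$
They attribute the improvement to the bias of convex penalties, but support this by comparing upper bounds.

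Another line of work proves that convex penalties are biased in sparse linear regression [1, 4]. It does not settle the spectral norm question. A bias of size $\sqrt{\log d/n}$ on every edge can have spectral norm $\sqrt{s\log d/n}$ or $s\sqrt{\log d/n}$, depending on its signs and on the errors made off the edges.

In this paper, we consider all nonrandom convex penalties, including those that couple the nodes. We prove three results, under the conditions given in Section 4.

1. No convex penalty has worst-case error of smaller order than $\sqrt{s\log d/n}$, even when the entries are far above the noise level.
2. No convex penalty that avoids false edges has worst-case error of smaller order than $s\sqrt{\log d/n}$.
3. On locally tree-like graphs, which include the hard instances for both lower bounds when $\log^2 s\lesssim\log d$, a convex penalty attains $\sqrt{s\log d/n}$.

The penalty in the third result leaves the bias on the edges in place. It adds small errors on the non-edges that cancel the large eigenvalues of that bias. By the second result, such errors are necessary.

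Section 2 fixes notation and Section 3 constructs the penalty. Section 4 states the theorems and compares them with earlier work. Section 5 concludes, and the proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

### 2.1 Notation

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_c$ for the largest Euclidean norm of a column, and $\|\cdot\|_0$ for the number of nonzero entries. Also $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

The data matrix is $X\in\mathbb R^{n\times d}$, and $\widehat\Sigma=X^\top X/n$. Throughout, $s\ge2$ and
$$L=\log d,\qquad \varepsilon=\sqrt{L/n}.$$
A graph $G$ has adjacency matrix $A_G$. Its girth is the length of its shortest cycle. A *false edge* is a nonzero off-diagonal entry of an estimator at a position where $\Theta^*$ vanishes.

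### 2.2 Convex Penalty Functions

We use two losses:
$$\mathcal L_Q(\Theta)=\tfrac12\operatorname{tr}(\Theta^\top\widehat\Sigma\Theta)-\operatorname{tr}\Theta,\qquad 
\mathcal L_G(\Theta)=\langle\widehat\Sigma,\Theta\rangle-\log\det\Theta .$$
The first is defined on $\mathbb R^{d\times d}$, and the second on symmetric positive definite matrices.

The loss $\mathcal L_Q$, used in [9], is a form of node-wise least squares. Minimizing it over a prescribed support gives the columns $(1,-\widehat\beta_j)/\widehat\sigma_j^2$ of the oracle estimator in [14], before symmetrization.

A *convex penalty* is any nonrandom convex function $\mathcal P$ with values in $(-\infty,\infty]$. It may depend on $n$, $d$ and the parameter class. Its estimator is a measurable choice of
$$\widehat\Theta\in\operatorname*{argmin}_\Theta\{\mathcal L(\Theta)+\mathcal P(\Theta)\}.\tag{2.1}$$
If there is no minimizer, the error is taken to be infinite. Convex constraints such as symmetry can be included in $\mathcal P$. Penalties chosen from the data, as in the adaptive Lasso, are outside this definition.

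## 3 NEIGHBORHOOD SELECTION WITH A JOINT CONVEX PENALTY

### 3.1 Properties of Locally Tree-Like Graphs

For a graph of degree at most $s$, define the *local spectral radius*
$$\varrho(G)=\inf_{k\ge1}\Big(s^2\max_i\,(A_G^{2k})_{ii}\Big)^{1/(2k)}.$$
Letting $k\to\infty$ shows that $\varrho(G)\le\|A_G\|_2\le s$.

If the girth exceeds $2k$, every closed walk of length $2k$ traces a tree. There are at most $(4s)^k$ such walks from a vertex, so
$$\varrho(G)\le 2s^{1/2+1/k}.\tag{3.1}$$
We call $G$ *locally tree-like* if $\varrho(G)\le4\sqrt s$. By (3.1), this holds when the girth exceeds $2k_s$, where $k_s=2\lceil\log_2s\rceil$. It also holds when every ball of radius $k_s$ contains at most one cycle, since such a ball has spectral radius at most $2\sqrt s+1$.

An $s$-regular graph of large girth has $\|A_G\|_2=s$ but $\varrho(G)\le4\sqrt s$. Deleting the large eigenvalues of $A_G$ then changes each entry very little. Our penalty exploits this.

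### 3.2 The Proposed Estimator

Fix $\rho\in[\sqrt s,3s]$ and a constant $a\ge2$. Let $\nu$ be a lower bound on the entry magnitudes and $\kappa$ a bound on the spectrum, as in Assumption 4.1. Set
$$\lambda=a\varepsilon,\qquad R=a\rho,\qquad \eta=\varepsilon/\sqrt s,\qquad\gamma=\lambda\nu/8 .$$
Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $f(x)=x\chi(x/R)$.

A *sign pattern* is a symmetric matrix $T\in\{-1,0,1\}^{d\times d}$ with zero diagonal, whose graph has degree at most $s$ and local spectral radius at most $\rho$. Applying $f$ to the eigenvalues, put
$$B_T=\lambda f(T),\qquad M_T=I-B_T .$$
Let $\mathcal V_T$ be the space of matrices, not necessarily symmetric, supported on the diagonal and on the support of $T$.

**1. Atoms.** An atom is a pair $(T,S)$ with $S\in\mathcal V_T$, $\|S\|_\infty\le2\kappa$, and $T_{ij}S_{ij}\ge\nu/2$ whenever $T_{ij}\ne0$. It represents the matrix $SM_T$ and has cost
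$$c_T(S)=\langle\lambda T-\tfrac12B_T^2,\,S\rangle+\tfrac\eta2\|S\|_F^2-\gamma\|T\|_0 .$$

**2. Penalty.** Minimizing over finite convex combinations of atoms, define
$$\mathcal P_\rho(\Theta)=\min\Big\{\sum_ip_i\,c_{T_i}(S_i):\ \sum_ip_i\,S_iM_{T_i}=\Theta\Big\}.\tag{3.2}$$
Its value is $+\infty$ if no such combination exists. The atoms form a compact set, so the minimum is attained and $\mathcal P_\rho$ is closed and convex.

**3. Estimation.** Solve (2.1) with $\mathcal L_Q$ and $\mathcal P_\rho$.

The leading term of the cost, $\lambda\langle T,S\rangle$, is the usual $\ell_1$ penalty. The new element is the factor $M_T$, which replaces the bias $\lambda\Theta^*T$ by $\lambda\Theta^*f(T)$.

## 4 THEORETICAL RESULTS

### 4.1 Assumptions

**Assumption 4.1.** The matrix $\Theta^*$ belongs to the class $\mathcal U(s,\nu,\rho)$ of symmetric matrices with these properties:

(a) the eigenvalues lie in $[1/\kappa,\kappa]$, for a constant $\kappa\ge2$;

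(b) every nonzero off-diagonal entry has magnitude at least $\nu$;

(c) the graph $G$ has degree at most $s$, and $\varrho(G)\le\rho$.

The bound on $\varrho(G)$ is vacuous when $\rho\ge s$. We impose no incoherence condition.

The lower bounds use the smaller family
$$\mathcal F_k=\{I-\nu A_G:\ G\text{ has degree at most }s\text{ and girth greater than }2k\}.$$
When $s\nu\le1/2$, its members have eigenvalues in $[1/2,3/2]$ and absolute column sums at most $3/2$. They therefore also meet the matrix $\ell_1$ condition of [14]. For $k=1$ the girth condition is vacuous.

### 4.2 Main Theory

**Theorem 4.2 (Every Convex Penalty).** There are absolute constants $c,K_0,d_0>0$ with the following property. Suppose $d\ge d_0$, $s^{2k-1}\le d^{3/4}$ and $K_0\varepsilon\le\nu\le c/s$. Let $\widehat\Theta$ be the estimator (2.1), for either loss and any convex penalty.

1. For some $\Theta^*\in\mathcal F_k$, with probability at least $2/5$,
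$$\|\widehat\Theta-\Theta^*\|_2>c\sqrt{s\log d/n}.$$
2. If also $\nu\le cs^{-3/2}$, then for some $\Theta^*\in\mathcal F_k$, with probability at least $2/5$, either $\widehat\Theta$ has a false edge or
$$\|\widehat\Theta-\Theta^*\|_2>c\,s\sqrt{\log d/n}.$$

The theorem also covers the regressions of [14] with any joint convex penalty on their coefficients. Indeed, their summed loss is $\mathcal L_Q$ restricted to matrices with unit diagonal, up to a constant. The minimizer equals $\widehat\Theta^1\operatorname{diag}(\widehat\Theta^1)^{-1}$, where $\widehat\Theta^1$ is their estimator before symmetrization. On $\mathcal F_k$, an error $\tau\le1/2$ for $\widehat\Theta^1$ gives an error at most $5\tau$ for this matrix. So both conclusions hold for $\widehat\Theta^1$, with $c/5$ in place of $c$.

**Theorem 4.3 (A Faster Convex Penalty).** There are constants $a,K_1,C_0,C$, depending only on $\kappa$, with the following property. Suppose $\sqrt s\le\rho\le3s$, $\nu\ge K_1\varepsilon$ and
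$$C_0\,s^3\rho^4\log^3d\le n\le d .$$
For every $\Theta^*\in\mathcal U(s,\nu,\rho)$, with probability at least $1-C/d$, the function $\mathcal L_Q+\mathcal P_\rho$ has a unique minimizer, and it satisfies
$$\|\widehat\Theta-\Theta^*\|_2\le C\rho\sqrt{\log d/n}.$$

The same bound holds for $(\widehat\Theta+\widehat\Theta^\top)/2$. We have not optimized the sample size condition.

Let $\tau(\mathcal P)$ be the infimum of all $\tau$ such that the estimator for $\mathcal L_Q+\mathcal P$ has error at most $\tau$ with probability at least $2/3$, throughout $\mathcal U(s,\nu,4\sqrt s)$.

**Corollary 4.4 (Exact Order).** Let $\nu=K\varepsilon$ for a constant $K\ge\max(K_0,K_1)$. There are constants $c',C'>0$, depending on $\kappa$ and $K$, such that if $\log^2s\le c'\log d$ and $C's^5\log^3d\le n\le d$, then
$$\inf_{\mathcal P\text{ convex}}\tau(\mathcal P)\asymp\sqrt{\frac{s\log d}{n}} .$$
Among convex penalties whose estimators have a false edge with probability at most $1/20$ throughout the class, $\tau(\mathcal P)\gtrsim s\sqrt{\log d/n}$.

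*Proof.* Apply Theorem 4.3 with $\rho=4\sqrt s$ and Theorem 4.2 with $k=k_s$. By (3.1), $\mathcal F_{k_s}\subset\mathcal U(s,\nu,4\sqrt s)$. For the last claim, note that $2/5-1/20>1/3$. ∎

### 4.3 Comparisons with Existing Results

First, we compare with [14]. The ratio of (1.1) to $\sqrt{s\log d/n}$ is $\sqrt{s/\log d}+1/\sqrt s$. Under the conditions of the theorems, this gives three conclusions.

- If $1\ll s\ll\log d$, no convex penalty attains (1.1).
- If $s\gg\log d$, the penalty $\mathcal P_{4\sqrt s}$ improves on (1.1) for locally tree-like graphs, by a factor of order $\sqrt{s/\log d}$.
- A convex penalty that also recovers the support loses a factor of order $\min(s,\sqrt{\log d})$ relative to (1.1).

The second conclusion compares with the bound (1.1). It is not a claim about the actual error of the nonconvex estimator.

Second, we compare with $\ell_1$ methods. Part 2 of Theorem 4.2 shows that the rate $s\sqrt{\log d/n}$ of the sign-consistent graphical Lasso [11] cannot be improved by changing the convex penalty while keeping sign consistency. The minimax lower bound of [3] does not give this, since it uses weak entries. To our knowledge, no convex penalty was previously known to beat this rate on unknown regular graphs of large girth. By (3.1), Theorem 4.3 gives a polynomial gain in $s$ as soon as the girth exceeds 6.

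Finally, the closest lower bounds are those of Bellec [1] and of Celentano and Montanari [4]. They treat general convex penalties under prediction or squared error loss in linear models. We take from them the principle that suppressing noise forces a bias on large signals. Here the design itself changes with the parameter, so we build a coupling using Talagrand's inequality [12]. Those works have no counterpart of the gap between parts 1 and 2 of Theorem 4.2, or of the cancellation in Theorem 4.3. Taking the convex hull of structured atoms follows [5], and our optimality proof is a primal-dual witness argument in the sense of [13].

## 5 CONCLUSIONS

For precision matrices with large entries, convexity and support recovery carry different costs. Under our conditions, convexity alone forces the spectral norm rate $\sqrt{s\log d/n}$, and this is attained on locally tree-like graphs. Convexity together with the absence of false edges forces the slower rate $s\sqrt{\log d/n}$.

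Both lower bounds apply to the full large entry class. Our upper bound matches the first only on locally tree-like graphs and for the quadratic loss. We do not know the best convex rate for graphs with large cliques, or whether a polynomial-time convex penalty can match Theorem 4.3.

## References

[1] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[2] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.

[3] T. T. Cai, W. Liu and H. H. Zhou. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 2016.

[4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

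[6] R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Information and Inference*, 2012.

[7] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[9] W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis*, 2015.

[10] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 2006.

[11] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 2011.

[12] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

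[13] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 2009.

[14] L. Wang, X. Ren and Q. Gu. Precision matrix estimation in high dimensional Gaussian graphical models with faster rates. *AISTATS*, 2016.

## A AUXILIARY RESULTS

In the appendices, $\|\cdot\|$ is the spectral norm of a matrix or the Euclidean norm of a vector. We write $W=\widehat\Sigma-\Sigma^*$.

We use Sudakov's minoration [8], the Gaussian Poincaré inequality, Kirszbraun's extension theorem, and the following facts.

**(F1)** [7] For fixed $D$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\langle W,D\rangle|\le C\big(\|D\|_F\sqrt{t/n}+\|D\|\,t/n\big).$$
Also $\operatorname{Var}\langle W,D\rangle\le C\|D\|_F^2/n$. Here $C$ depends only on $\kappa$.

**(F2)** [12] A standard Gaussian vector conditioned on an event of probability $p$ can be coupled with a standard Gaussian vector at mean squared distance at most $2\log(1/p)$. Consequently, under a centered Gaussian law with covariance at most $\kappa I$, two sets at distance $t$ have probabilities whose product is at most $e^{-t^2/(4\kappa)}$.

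Applying this to $\{\varphi\ge t\}$ and $\{\varphi\le-t\}$ gives a further consequence. If $\varphi$ is odd and $\Lambda$-Lipschitz on a symmetric set $\mathcal S$, then
$$\mathbb P(\mathcal S\cap\{|\varphi|\ge t\})\le2e^{-t^2/(2\kappa\Lambda^2)}.\tag{A.1}$$

**(F3)** [6, Theorem A.1, after symmetrization and dilation] Let $Y_l$ be independent centered $d\times d$ matrices, and let $q\ge2\log(2d)$. Put $v=\max\{\|\sum\mathbb EY_lY_l^\top\|,\|\sum\mathbb EY_l^\top Y_l\|\}$. Then
$$\big(\mathbb E\|\textstyle\sum Y_l\|^q\big)^{1/q}\le C\sqrt{qv}+Cq\big(\mathbb E\max_l\|Y_l\|^q\big)^{1/q}.$$

**(F4)** [2] If $\xi\sim N(0,I_n)$ and $\Phi:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, then
$$\mathbb E\big(\langle\xi,\Phi\rangle-\operatorname{div}\Phi\big)^2\le\mathbb E\|\Phi\|^2+\mathbb E\|\nabla\Phi\|_F^2 .$$

## B PROOF OF THEOREM 4.2

All constants in this appendix are absolute. We draw data with no signal and find a graph on which the noise is large. We then couple these data with data from a model having that graph.

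**Step 1: a graph inside the noise.** Let $X$ have independent standard Gaussian entries. Call $\lfloor d/4\rfloor$ vertices *left* and the others *right*. We process the left vertices in order and join each to $s$ right vertices.

At every stage, at least $d/2$ right vertices have degree less than $s$. A ball of radius $2k-2$ in the current graph has at most $2s^{2k-2}$ vertices. A greedy choice therefore gives $s$ disjoint groups of unsaturated right vertices, all at mutual distance greater than $2k-2$. Each group can be taken to have size $\lfloor d/(4s^{2k-1})\rfloor\ge d^{1/4}/8$.

Join the current left vertex $i$ to the vertex $j$ in each group that maximizes $\langle X_{*i},X_{*j}\rangle$. The degrees stay at most $s$ and the girth stays greater than $2k$. Let $T$ be the final adjacency matrix, so that $\|T\|_F^2\le sd$.

Condition on the right columns. With probability tending to one as $d\to\infty$, their empirical Gram matrix is entrywise within $C\varepsilon$ of the identity. As $s\varepsilon$ is small, these columns are then at mutual distance at least $\sqrt n$, and any sum of $s$ of them has norm at most $\sqrt{2ns}$.

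The groups for vertex $i$ do not depend on $X_{*i}$. Given the past, the sum of its $s$ maxima has mean at least $c_1s\sqrt{nL}$ by Sudakov's minoration. Its variance is at most $2ns$ by the Poincaré inequality. Chebyshev's inequality for the resulting martingale gives, with probability tending to one,
$$\langle\widehat\Sigma,T\rangle\ge c_2\,\varepsilon sd .\tag{B.1}$$

**Step 2: the coupling.** The matrix $T$ takes at most $d^{sd}$ values. Apply (F2) to each of them. This gives a standard Gaussian matrix $X^0$, independent of $T$, with $\mathbb E\|X-X^0\|_F^2\le2sdL$. Set
$$\Theta'=I-\nu T,\qquad\Sigma'=\Theta'^{-1},\qquad X'=X^0\Sigma'^{1/2}.$$
Given $T$, the matrix $X'$ is a sample from the model $\Theta'\in\mathcal F_k$. Since $\|\Sigma'^{1/2}-I\|_F\le C\nu\sqrt{sd}$ and $\nu\ge\varepsilon$,
$$\mathbb E\|X-X'\|_F^2\le Cn\nu^2sd .$$

Let $H=\nabla\mathcal L_X(I)-\nabla\mathcal L_{X'}(\Theta')$. For the two losses respectively,
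$$H=\widehat\Sigma-\widehat\Sigma'+\nu\widehat\Sigma'T,\qquad H=\widehat\Sigma-\widehat\Sigma'+\nu\Sigma'T .$$
Given $T$, the variable $\langle\nabla\mathcal L_{X'}(\Theta'),T\rangle$ is centered, with variance at most $Csd/n$.

By (B.1), (F1) and Markov's inequality, there is an event of probability at least $0.9$ on which all the following hold:

- the matrices $\widehat\Sigma-I$, $\widehat\Sigma'-\Sigma'$ and $\widehat\Sigma'\Theta'-I$ have entries at most $C\varepsilon$;
- $\|X-X'\|_F\le C\nu\sqrt{nsd}$;
- $\langle H,T\rangle\ge c_3\varepsilon sd$.

On this event, $\|X\|_F\le C\sqrt{nd}$ and $\|XT\|_F\le C\sqrt{nsd}$, and likewise for $X'$. The inequality $\|U^\top V\|_*\le\|U\|_F\|V\|_F$ then gives
$$\|\widehat\Sigma T\|_*+\|\widehat\Sigma'T\|_*\le C\sqrt s\,d,\qquad\|H\|_*\le C\nu\sqrt s\,d .\tag{B.2}$$
Also $\|H\|_\infty\le C\varepsilon$.

**Step 3: monotonicity.** Work on this event. Write the two estimates as $I+E$ and $\Theta'+E'$, and suppose that $\|E\|,\|E'\|\le\tau$, where $\tau\le s\varepsilon\le1/4$.

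Let $N$ and $N'$ be the changes in the gradient of the loss from the truth to the estimate. For $\mathcal L_Q$ we have $N'=\widehat\Sigma'E'$. For $\mathcal L_G$ we have $N'=\Sigma'E'(\Theta'+E')^{-1}$. The formulas for $N$ are analogous. In both cases,
$$\|N\|_*+\|N'\|_*\le C\tau d,\qquad|\langle N,T\rangle|+|\langle N',T\rangle|\le C\tau\sqrt s\,d .\tag{B.3}$$

The negative gradient of the loss at a minimizer is a subgradient of $\mathcal P$. Put $V=E'-E$. Monotonicity of subgradients gives $\langle H-(N'-N),\,V-\nu T\rangle\ge0$, that is,
$$\nu\langle H,T\rangle\le\nu\langle N'-N,T\rangle+\langle H,V\rangle-\langle N'-N,V\rangle .\tag{B.4}$$

*Part 1.* Equations (B.2)–(B.4) give
$$c_3\nu\varepsilon sd\le C\nu\tau\sqrt s\,d+C\tau^2d .$$
Since $\nu\ge\varepsilon$, this is false for $\tau=c\sqrt s\,\varepsilon$ with $c$ small.

*Part 2.* Suppose also that neither estimate has a false edge. Then $E,E'\in\mathcal V_T$. Let $\Pi$ be the coordinate projection onto $\mathcal V_T$.

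On each closed neighborhood of the graph, $\widehat\Sigma$ and $\widehat\Sigma'$ are within $Cs\nu$ of the identity in spectral norm. The matrices $\Sigma'$, $(I+E)^{-1}$ and $(\Theta'+E')^{-1}$ satisfy the same bound globally. As $Cs\nu\le s^{-1/2}$, for either loss we get
$$\Pi(N'-N)=V+F,\qquad\|F\|_F\le s^{-1/2}(\|E\|_F+\|E'\|_F)\le2\tau\sqrt{d/s}.$$

Because $V\in\mathcal V_T$ and $T$ has entries in $\{0,1\}$,
$$\langle V,T\rangle=\mathbf 1^\top V\mathbf 1-\operatorname{tr}V\le4\tau d .$$
Moreover $\langle F,T\rangle\le2\tau d$, and
$$\langle H,V\rangle-\langle V+F,V\rangle\le\tfrac14(\|\Pi H\|_F+\|F\|_F)^2\le C\varepsilon^2sd .$$
So (B.4) gives $c_3\nu\varepsilon sd\le6\nu\tau d+C\varepsilon^2sd$. This is false for $\tau=cs\varepsilon$, if $K_0$ is large and $c$ is small.

In each part, at least one of the two estimates fails on an event of probability $0.9$. Hence the failure probability is at least $0.45$ at $I$, or at some value of $\Theta'$. ∎

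## C PROOF OF THEOREM 4.3

Write $\Theta,\Sigma$ for the true matrices. Constants $C$ depend only on $\kappa$, and constants $C_a$ may also depend on $a$. We choose $a$ first, then $C_0$ and $K_1$.

The sample size condition makes
$$\zeta=s^{3/2}\rho^2L\varepsilon$$
smaller than any required function of $\kappa$ and $a$. Each of $s^2\varepsilon$, $\sqrt s\rho^2\varepsilon$ and $s\rho L\varepsilon$ is at most $\zeta$.

We solve the problem restricted to the true sign pattern, and then show that no other atom can lower the objective.

### C.1 The Spectral Truncation

**Lemma C.1.** Every sign pattern satisfies $\|B_T\|\le2a^2\rho\varepsilon$ and $\|B_T-\lambda T\|_\infty\le12\varepsilon/s$. If $T$ and $T'$ differ in $m$ entries, then
$$\|B_{T'}-B_T\|_F\le C_a\varepsilon\sqrt m,\qquad\|B_{T'}-B_T\|_*\le C_a\varepsilon m .$$

*Proof.* The first bound follows from $|f|\le2R$.

For the second, choose $k$ with $s^2\max_i(A_G^{2k})_{ii}\le(2\rho)^{2k}$. We have $|f(x)-x|\le x^{2k}/R^{2k-1}$ and $(T^{2k})_{ii}\le(A_G^{2k})_{ii}$. The Cauchy–Schwarz inequality in an eigenbasis gives
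$$\lambda\|f(T)-T\|_\infty\le\frac{\lambda(2\rho)^{2k}}{s^2R^{2k-1}}\le\frac{4\varepsilon\rho}{s^2}\le\frac{12\varepsilon}s .$$

For the last two bounds, use the classical Fourier argument. Write $f(x)=\int g(t)e^{itx}\,dt$. By scaling, $\int|tg(t)|\,dt$ does not depend on $R$. Duhamel's formula bounds every unitarily invariant norm of $e^{itT'}-e^{itT}$ by $|t|$ times that of $T'-T$. Finally, $\|T'-T\|_F\le2\sqrt m$ and $\|T'-T\|_*\le2m$. ∎

### C.2 The Restricted Problem

From now on, $T$ is the true sign pattern. Put $B=B_T$, $M=M_T$, $Q=M^2$ and $\mathcal V=\mathcal V_T$. Let $\Pi$ be the projection onto $\mathcal V$, and $S_j$ the closed neighborhood of $j$. With $b=6a^2\rho\varepsilon$, we have $\|Q-I\|\le b$ and $b^2\le\eta$.

Let $\widehat S$ minimize $\mathcal L_Q(SM)+c_T(S)$ over all of $\mathcal V$. Put
$$E=\widehat S-\Theta,\qquad Z=I-\widehat\Sigma\widehat SM .$$
The first-order condition is
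$$\Pi[ZM+\tfrac12B^2]=\lambda T+\eta\widehat S.\tag{C.1}$$

Define operators on $\mathcal V$ by $\mathcal HV=\Pi[\widehat\Sigma VQ]+\eta V$ and $\mathcal H_0V=\Pi[\Sigma V]$. The second acts on column $j$ by $\Sigma_{S_jS_j}$. Equation (C.1) becomes
$$\mathcal HE=F_0-\Pi[W\Theta Q],\qquad F_0=\Pi[B-\lambda T-\tfrac12B^2]-\eta\Theta .\tag{C.2}$$
Lemma C.1 gives $\|F_0\|_c\le C\eta$. The matrix $E$ is a smooth function of $X$, and is unchanged when a row of $X$ changes sign. Split it as
$$E=E_1+E_2,\qquad E_1=-\mathcal H_0^{-1}\Pi[W\Theta Q].$$

Let $\mathcal K_0$ be the open set of data matrices for which
$$\|X\|_\infty,\ \|X\Theta Q\|_\infty<C\sqrt L,\qquad\|E_1\|<C\sqrt s\,\varepsilon,$$
$$\|W\|_\infty,\ \|W\Theta Q\|_\infty,\ \|E_1\|_\infty,\ \|\Sigma E_1\|_\infty<C\varepsilon .$$

We claim that $\mathbb P(\mathcal K_0)\ge1-C/d$. The entrywise bounds follow from Gaussian tails, (F1) and $n\le d$.

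For $\|E_1\|$, note that $-E_1$ is the average of $n$ centered copies of a matrix $\Xi$ with entries $(x^\top g_{ij})(x^\top\Theta Qe_j)$ for $i\in S_j$. Here $x\sim N(0,\Sigma)$, and $g_{ij}=\Sigma_{S_jS_j}^{-1}e_i$, padded with zeros.

For a unit vector $u$, the variance of $(\Xi^\top u)_j$ is at most $C\|u_{S_j}\|^2$. The variable $(\Xi u)_i$ is a quadratic form with matrix $\Theta Q\sum_{j\in S_i}u_je_jg_{ij}^\top$, so its variance is at most $C\|u_{S_i}\|^2$. Both sums of variances are at most $Cs$. Also $\|\Xi\|\le(s+1)\|\Xi\|_\infty$. Now (F3) with $q\asymp L$ gives $\|E_1\|\le C\sqrt s\,\varepsilon+CsL\varepsilon^2$ with the required probability.

On $\mathcal K_0$, all principal submatrices of $\widehat\Sigma$ of order at most $2s+1$ have eigenvalues in $[1/(2\kappa),2\kappa]$. Hence $\mathcal H^{-1}$ has norm at most $C$ with respect to the Frobenius norm.

Let $\Pi'$ project onto any symmetric pattern with at most $2s+1$ entries per column. The following elementary bounds hold on $\mathcal K_0$, for $V\in\mathcal V$ and arbitrary $U,Y$:
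$$\begin{aligned}
&\|\Pi'[X^\top Y]\|_F\le C\sqrt n\,\|Y\|_F, &&\|\Pi'[U^\top Y]\|_F\le C\sqrt s\,\|Y\|_c\|U\|_F,\\
&\|XV\|_F\le C\sqrt n\,\|V\|_F, &&\|V\|\le C\sqrt s\,\|V\|_c .
\end{aligned}\tag{C.3}$$
The first also holds column by column.

**Lemma C.2.** There is an open set $\mathcal K\subset\mathcal K_0$, invariant under sign changes of rows, with $\mathbb P(\mathcal K)\ge1-C/d$, on which
$$\|E\|\le C\sqrt s\,\varepsilon,\qquad\|E_2\|+\|E\|_\infty+\|ZM+\tfrac12B^2-\lambda T\|_\infty\le C\varepsilon .\tag{C.4}$$
For $X,X'\in\mathcal K$, with corresponding errors $E,E'$,
$$\|E'-E\|_F\le C\sqrt s\,\varepsilon\,\|X'-X\|_F.\tag{C.5}$$
If $X$ and $X'$ differ in only one row, then for every row $x'$ of $X'$,
$$\|(E'-E)^\top x'\|\le Cs\varepsilon^2\|X'-X\|_F .\tag{C.6}$$

*Proof.* The main task is to control $XE(Q-I)$, since $Q$ is dense and $E$ depends on $X$. Define
$$Y=[\,XE,\ XE(Q-I)/b\,],\qquad\mu=\eta/b\le1,\qquad\omega=\max\{1,\|Y\|_\infty/\mu\}.$$
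We first prove bounds that contain $\omega$, and then show that $\omega=1$ with high probability.

By (C.2),
$$\mathcal H_0E_2=F_0-\Pi[\widehat\Sigma E(Q-I)]-\Pi[WE]-\eta E .$$
On $\mathcal K_0$, the second term has $\|\cdot\|_c$ norm at most $C\eta\omega$, by (C.3). The last two have $\|\cdot\|_c$ norm at most $Cs\varepsilon(\sqrt s\,\varepsilon+\|E_2\|_c)$. Therefore
$$\|E_2\|_c\le C\eta\omega,\qquad\|E\|\le C\sqrt s\,\varepsilon\omega,\qquad\|X\widehat SQ\|_\infty\le C\sqrt L\,\omega .\tag{C.7}$$

Take $X,X'\in\mathcal K_0$ and put $U=X'-X$. Subtracting the two first-order conditions gives
$$\mathcal H'(E'-E)=-\tfrac1n\Pi\big[X'^\top U\widehat SQ+U^\top X\widehat SQ\big].$$
By (C.3) and (C.7), the bound (C.5) holds with an extra factor $\omega=\omega(X)$.

Suppose $U$ has only one nonzero row. Then both products have rank one, and the second bound in (C.3), applied to single rows, gives
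$$\|E'-E\|_F\le C\omega\sqrt{sL}\,\|U\|_F/n .$$
Since $\|V^\top x'\|\le C\sqrt{sL}\|V\|_F$ for $V\in\mathcal V$, this proves (C.6) with an extra factor $\omega$.

In the one-row case, each row of $X'E'-XE=UE+X'(E'-E)$ thus has norm at most $\Lambda\omega\|U\|_F$, where $\Lambda=C\sqrt s\,\varepsilon$. Hence $\|Y'-Y\|_\infty\le\Lambda\omega\|U\|_F$. Using $\|Y'\|_\infty\le\mu\omega'$ and $|\omega'-\omega|\le\|Y'-Y\|_\infty/\mu$, we obtain
$$\|Y'/\omega'-Y/\omega\|_\infty\le2\|Y'-Y\|_\infty/\omega\le2\Lambda\|U\|_F .$$

Each entry in row $l$ of $Y/\omega$ is therefore an odd, $2\Lambda$-Lipschitz function of row $l$ of $X$, on the corresponding section of $\mathcal K_0$. Apply (A.1) conditionally on the other rows and take a union bound. Outside a subset of $\mathcal K_0$ of probability at most $1/d$,
$$\min\{\|Y\|_\infty,\mu\}=\|Y/\omega\|_\infty\le C\sqrt{sL}\,\varepsilon<\mu .$$
The last inequality holds because $\mu^{-1}=6a^2\rho\sqrt s$ and $\zeta$ is small.

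Set $\mathcal K=\mathcal K_0\cap\{\|Y\|_\infty<\mu\}$. There $\omega=1$, which proves (C.5), (C.6) and the bounds on $E$ and $E_2$. It also gives $\|\Sigma E\|_\infty\le C\varepsilon$. Finally,
$$ZM+\tfrac12B^2-\lambda T=(B-\lambda T)-\tfrac12B^2-W\Theta Q-\Sigma E-WE-\widehat\Sigma E(Q-I),$$
and every term on the right has entries at most $C\varepsilon$. ∎

### C.3 Control of the Noise

For a unit vector $u$, let
$$\mathcal K_u=\mathcal K\cap\{\|XEu\|_\infty<C\sqrt{sL}\,\varepsilon\}.$$
By Lemma C.2, the variable $(XEu)_l$ is odd and $C\sqrt s\,\varepsilon$-Lipschitz in row $l$ on $\mathcal K$. So (A.1) gives $\mathbb P(\mathcal K\setminus\mathcal K_u)\le d^{-3}$.

**Lemma C.3.** For a unit vector $u$ and $0<\|v\|\le\kappa$, we have $\mathbb E\big[1_{\mathcal K_u}|v^\top WEu|\big]\le C\varepsilon$.

*Proof.* Put $\sigma^2=v^\top\Sigma v$, $w=\Sigma v/\sigma$ and $\xi=Xv/\sigma$. Then $X=\xi w^\top+X^\perp$, where $\xi\sim N(0,I_n)$ is independent of $X^\perp$. Moreover,
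$$v^\top WEu=\frac\sigma n\big(\langle\xi,XEu\rangle-n\,w^\top Eu\big).$$

By (C.5) and Kirszbraun's theorem, $E$ extends from $\mathcal K$ to a $C\sqrt s\,\varepsilon$-Lipschitz map $\widetilde E:\mathbb R^{n\times d}\to\mathcal V$. After projecting onto a convex subset of $\mathcal V$, we may assume that $\|\widetilde E\|\le C\sqrt s\,\varepsilon$ everywhere.

Let $\Phi$ be the projection of $X\widetilde Eu$ onto the ball of radius $\sqrt n$, viewed as a function of $\xi$. The linear map $V\mapsto XVu$ on $\mathcal V$ has squared Hilbert–Schmidt norm $\sum_ju_j^2\sum_{i\in S_j}\|X_{*i}\|^2$, whose mean is at most $Csn$. Hence
$$\mathbb E\|\nabla\Phi\|_F^2\le Cns\varepsilon^2+Cs\varepsilon^2\cdot sn\le n .$$
By (F4), $\mathbb E|\langle\xi,\Phi\rangle-\operatorname{div}\Phi|\le\sqrt{2n}$.

On the open set $\mathcal K_u$ we have $\Phi=XEu$, and (C.6) gives $|\operatorname{div}\Phi-n\,w^\top Eu|\le Cns\varepsilon^2$. The expectation is therefore at most $C(n^{-1/2}+s\varepsilon^2)\le C\varepsilon$. ∎

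**Lemma C.4.** Let $m\ge1$, and let $D$ be a fixed matrix with $\|D\|_F\le\sqrt m$, $\|D\|_*\le m$ and $\|D\|\le\rho$. Let $\Pi'$ be a fixed projection as in (C.3), whose range contains $\mathcal V$. Outside an event of probability $Ce^{-5mL}$, the following hold on $\mathcal K$:
$$|\operatorname{tr}(ED)|+|\langle W\widehat SD,\widehat S\rangle|\le C\varepsilon m,\qquad\|\Pi'[W\widehat SD]\|_F\le C\rho\sqrt{sLm}\;\varepsilon .$$

*Proof.* By (C.4), $|\operatorname{tr}(E_2D)|\le C\varepsilon m$. Also $\operatorname{tr}(E_1D)=-\langle W,VQ\Theta\rangle$, where $V=\mathcal H_0^{-1}\Pi[D^\top]$ satisfies $\|V\|_F\le C\sqrt m$ and $\|V\|\le C\sqrt s\rho$. Applying (F1) with $t=5mL$ bounds the trace.

For the other two quantities, we first bound them on a set of probability $1/2$, and then move from that set to $X$. Write $h(X)=\langle W\widehat SD,\widehat S\rangle$.

*A set of probability one half.* Consider the at most $4d$ unit vectors given by the singular vectors of $D$ and its normalized nonzero rows and columns. With probability at least $0.9$, each such $u$ satisfies
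$$X\in\mathcal K_u,\qquad\|X\Theta u\|\le C\sqrt n,\qquad\|W\Theta u\|_\infty\le C\varepsilon .$$
Then $\|X\widehat Su\|\le C\sqrt n$. Moreover, any $2s+1$ coordinates of $W\widehat Su$ have Euclidean norm at most $C\sqrt{sL}\,\varepsilon$. So for $D^\sharp\in\{D,D^\top\}$,
$$\|X\widehat SD^\sharp\|_F\le C\sqrt{nm},\qquad\|X\widehat SD^\sharp\|_c\le C\sqrt n\,\rho,\qquad\|\Pi'[W\widehat SD^\sharp]\|_F\le C\sqrt{sLm}\,\varepsilon .\tag{C.8}$$

For a pair $u,v$ of singular vectors, expand
$$v^\top\widehat S^\top W\widehat Su=v^\top\Theta W\Theta u+(\Theta v)^\top WEu+(\Theta u)^\top WEv+(Ev)^\top WEu .$$
On the event above, the first three terms have expected absolute value at most $C\varepsilon$, by (F1) and Lemma C.3. The last is at most $CsL\varepsilon^2\le\varepsilon$.

Sum over the singular values and apply Markov's inequality. This gives a set $\mathcal G\subset\mathcal K$ of probability at least $1/2$ on which (C.8) holds and $|h|\le C\varepsilon m$.

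*Moving to $X$.* By (F2), outside an event of probability $e^{-5mL}$, there is $X^0\in\mathcal G$ such that $U=X-X^0$ has $\|U\|_F\le C\sqrt{mL}$. Use a superscript $0$ for quantities computed from $X^0$.

For $X\in\mathcal K$, the difference $\delta=\widehat S-\widehat S^0$ lies in $\mathcal V$. By (C.5), $\|\delta\|_F\le C\sqrt{sLm}\,\varepsilon$.

Since $W-W^0=(X^\top U+U^\top X^0)/n$, equations (C.3) and (C.8) give
$$\|\Pi'[W\widehat S^0D^\sharp]\|_F\le C\rho\sqrt{sLm}\,\varepsilon,\qquad\|\Pi'[W\delta D]\|_F\le C\rho\|\delta\|_F .$$
Together these prove the bound on $\|\Pi'[W\widehat SD]\|_F$.

Finally,
$$h(X)-h(X^0)=\langle(W-W^0)\widehat S^0D,\widehat S^0\rangle+\langle W\widehat S^0D^\top+W\widehat SD,\ \delta\rangle .$$
The second term is at most $C\rho sL\varepsilon^2m\le\varepsilon m$ in absolute value. For the first, write $n(W-W^0)=X^{0\top}U+U^\top X^0+U^\top U$. By (C.8), its absolute value is at most
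$$\frac Cn\big(\sqrt{nm}\,\|U\|_F+\rho\|U\|_F^2\big)\le C\varepsilon m .\qquad∎$$

### C.4 Optimality Among All Atoms

Let $\Gamma$ be the part of $ZM+\frac12B^2$ outside $\mathcal V$. The constant in (C.4) does not depend on $a$. We can therefore fix $a$ so that $\|\Gamma\|_\infty\le\lambda/2$ on $\mathcal K$. For $K_1$ large, (C.4) also shows that $(T,\widehat S)$ is an atom.

Take another atom $(T',S')$. Let $m$ be the number of entries in which $T'$ differs from $T$, and put $\Delta=B_{T'}-B$. Define
$$g(T',S')=c_{T'}(S')-\langle Z,S'M_{T'}\rangle-c_T(\widehat S)+\langle Z,\widehat SM\rangle .$$
Using (C.1) and $Z=B-\Sigma EM-W\widehat SM$, we find
$$g(T',S')=\Big[\langle\lambda(T'-T)-\Gamma,S'\rangle-\gamma(\|T'\|_0-\|T\|_0)\Big]+\tfrac\eta2\|S'-\widehat S\|_F^2+\langle J,S'\rangle,\tag{C.9}$$
where
$$J=\tfrac12(B\Delta-\Delta B)-\tfrac12\Delta^2-\Sigma EM\Delta-W\widehat SM\Delta .$$

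The bracket is at least $\gamma m$, as we check entry by entry:

- an added entry contributes at least $(\lambda/2)(\nu/2)-\gamma=\gamma$;
- a removed entry contributes $\gamma$;
- a flipped sign contributes at least $\lambda\nu$;
- every other entry contributes zero.

For each $T'\ne T$, apply Lemma C.4 to $D=M\Delta/(C_a\varepsilon)$, with $\Pi'$ the projection onto $\mathcal V+\mathcal V_{T'}$. Lemma C.1 verifies its hypotheses. At most $(2d^2)^m\le e^{3mL}$ patterns lie at distance $m$ from $T$. So the conclusions hold for all $T'$ at once, on a subset of $\mathcal K$ of probability at least $1-C/d$.

We now bound $\langle J,\widehat S\rangle$ term by term.

- The commutator $B\Delta-\Delta B$ is antisymmetric, hence orthogonal to $\Theta$. It contributes at most $\|B\|\|E\|\|\Delta\|_*\le\varepsilon^2m$.
- The term $\Delta^2$ contributes at most $C\|\Delta\|_F^2\le C_a\varepsilon^2m$.
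- We have $\langle\Sigma EM\Delta,\widehat S\rangle=\operatorname{tr}(EM\Delta)+\langle\Sigma EM\Delta,E\rangle$. The last inner product is at most $C\|E\|^2\|\Delta\|_*\le\varepsilon^2m$.
- Lemma C.4 bounds $\operatorname{tr}(EM\Delta)$ and $\langle W\widehat SM\Delta,\widehat S\rangle$ by $C_a\varepsilon^2m$.

Thus $|\langle J,\widehat S\rangle|\le C_a\varepsilon^2m$. Lemmas C.1, C.2 and C.4 also give $\|\Pi'J\|_F\le C_a\rho\sqrt{sLm}\,\varepsilon^2$. It follows that
$$|\langle J,S'-\widehat S\rangle|\le\tfrac\eta4\|S'-\widehat S\|_F^2+\frac{\|\Pi'J\|_F^2}{\eta}\le\tfrac\eta4\|S'-\widehat S\|_F^2+C_a\zeta\varepsilon^2m .$$

Since $\gamma\ge aK_1\varepsilon^2/8$, choosing $K_1$ large in (C.9) yields
$$g(T',S')\ge\tfrac\gamma2m+\tfrac\eta4\|S'-\widehat S\|_F^2 .$$
This also holds when $T'=T$, because then $J=0$. So $g>0$ at every atom except $(T,\widehat S)$.

Let $\widetilde\Theta=\sum_ip_iS_iM_{T_i}$ be any convex combination of atoms. The loss is convex and $Z=-\nabla\mathcal L_Q(\widehat SM)$, so
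$$\mathcal L_Q(\widetilde\Theta)+\sum_ip_ic_{T_i}(S_i)\ \ge\ \mathcal L_Q(\widehat SM)+c_T(\widehat S)+\sum_ip_i\,g(T_i,S_i).$$
Hence $\widehat\Theta=\widehat SM$ is the unique minimizer of $\mathcal L_Q+\mathcal P_\rho$. By (C.4) and Lemma C.1,
$$\|\widehat\Theta-\Theta\|\le\|E\|+\|\widehat S\|\,\|B\|\le C_a\,\rho\,\varepsilon .$$
As $a$ depends only on $\kappa$, this proves Theorem 4.3. ∎
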